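# Differentiable Matérn Processes in Dimension at Least Four Diverge under Tolerance Conditioning on Typical Compact Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian process that is known to equal $g$ on a compact set $T_0$ can be approximated by conditioning on finitely many points of $T_0$, or by conditioning on the event that the path stays within $\varepsilon$ of $g$ on $T_0$. The two limits agree for data in the reproducing kernel Hilbert space, and the first also exists for almost all data drawn from the prior. We show that the second can fail completely for a standard kernel. Take any Matérn kernel of smoothness $\nu>1$ in dimension $d\ge4$, and fix a countable set $S$ of prediction points. For a Baire-typical compact set $T_0$ and almost every $g$ drawn from the prior, every real function on $S$ is the limit of the conditional means along some data-dependent sequence of tolerances tending to zero. The limiting laws on $S$ are exactly the translates of the true conditional law. The same happens for a suitable $T_0$ consisting of one convergent sequence and its limit.

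## 1 Introduction

Gaussian process models are often required to respect information given on a whole subset of the domain. Nicholson et al. [2022] consider a process $X$, which we take to be centered, with kernel $k$ on a compact set $T\subset\mathbb R^d$. Its values on $T_0\subset T$ are known to be $g$. When $g$ lies in the reproducing kernel Hilbert space (RKHS) $\mathcal H(T_0)$, they define the conditioned process through

$$
\mu_0(s)=\langle k_s|_{T_0},g\rangle_{\mathcal H(T_0)},\qquad 
k_0(s,t)=k(s,t)-\langle k_s|_{T_0},k_t|_{T_0}\rangle_{\mathcal H(T_0)},\tag{1}
$$

where $k_s=k(\cdot,s)$. For Hölder continuous universal kernels they prove that it is the weak limit of processes conditioned on finitely many points. They then interpret it as $X$ conditioned on the null event $\{X=g\text{ on }T_0\}$.

The most direct way to give meaning to this event is to thicken it. For a compact set $A$, write $\|u\|_A=\max_A|u|$ and set

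$$
\Pi^A_\varepsilon=\operatorname{Law}\big(X\ \big|\ \|X-g\|_A\le\varepsilon\big),\qquad 
m^A_\varepsilon(s)=\mathbb E\big[X_s\ \big|\ \|X-g\|_A\le\varepsilon\big].\tag{2}
$$

We call this *tolerance conditioning*. It is the law produced by rejection sampling with tolerance $\varepsilon$. For $g\in\mathcal H(T_0)$ its finite-dimensional distributions converge to those given by (1). However, an infinite-dimensional $\mathcal H(T_0)$ contains almost no path of the prior, so one would like to know how far the assumption on $g$ can be relaxed.

For finite designs the answer is favorable. Steinwart [2026] proves that, for a process with continuous paths, conditioning on an increasing dense sequence of finite sets converges to the regular conditional law for almost every $g$. We show that the corresponding statement for (2) is false for every Matérn kernel with $\nu>1$ and $d\ge4$. Fix a countable set $S$ of prediction points. For a typical compact $T_0$ and almost every $g$, the means $m^{T_0}_\varepsilon|_S$ have every function on $S$ as a limit point. The covariance meanwhile converges to $k_0$, so the reported uncertainty gives no warning. The range of parameters includes the usual choices $\nu=3/2$ and $\nu=5/2$, and the dimension $d=7$ of the application that motivates Nicholson et al.

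Several earlier results are related. LaGatta [2013] characterizes when the conditional law depends continuously on $g$, in which case (2) converges. Winkle [2026] shows that a contraction bound asserted there fails. Da Costa et al. [2025] study discrepancies between notions of conditioning for nonlinear finite-dimensional observations.

The closest work concerns the Lebesgue differentiation theorem, since $m^{T_0}_\varepsilon(s)$ is an average over a ball in $C(T_0)$. That theorem holds for some Gaussian measures on Hilbert space [Tišer, 1988] and fails for others [Preiss, 1981; Preiss et al., 2021]. The counterexamples in those papers use measures and sets built for the purpose. Here the kernel is a prescribed standard one, and the function being averaged is linear, namely the kriging predictor. The form of our conclusion, and the use of Baire category, follow the universal primitives of Marcinkiewicz [1935].

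A small example shows the mechanism. Let $g$ be differentiable, let $A=\{z,z+\rho y,z-\rho y\}$, and use the tolerance $\rho\varepsilon$ with $\rho$ small. Put $X_z-g(z)=\rho w$. To first order the constraint reads $|w|+|\nabla(X-g)(z)\cdot y|\le\varepsilon$. Integrating out $w$ leaves the likelihood

$$
2\big(\varepsilon-|\nabla(X-g)(z)\cdot y|\big)_+ .
$$

A small cluster of points therefore observes a value exactly and a gradient softly. We show that a suitable family of clusters reveals a derivative at one tolerance and hides it again at a smaller one. Thus, although the events in (2) are nested, the conditioned process can be driven through many unrelated designs. We choose these designs so that their predictions differ by nearly independent Gaussian errors.

Section 2 collects background. Section 3 states the main theorem and reduces it to a statement about finite sets. Section 4 constructs the designs, Section 5 constructs the switch, and Section 6 realizes both by clusters of points. Section 7 discusses limitations.

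## 2 Preliminaries

### 2.1 The Matérn Space

Let $X$ be the centered Gaussian field on $\mathbb R^d$ with spectral density proportional to $\langle\omega\rangle^{-2\tau}$, where $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$, $\tau=\nu+d/2$ and $\nu>1$. Other length scales reduce to this one by a linear change of variables. The paths of $X$ are $C^1$. Its RKHS $\mathcal H$ is the Sobolev space $H^\tau(\mathbb R^d)$, with $\|u\|^2$ proportional to $\int\langle\omega\rangle^{2\tau}|\hat u|^2$ [Wendland, 2005]. A derivative of order less than $\nu$ at a point is a bounded functional on $\mathcal H$, and it depends continuously in norm on the point.

We identify a bounded functional $\ell$ with its representer in $\mathcal H$ and write $\ell(X)$ for the associated Gaussian variable. Covariances are then inner products. Let $P_{\mathcal V}$ denote orthogonal projection onto $\mathcal V$. If $\mathcal V$ is the common null space of a family of functionals, then $(P_{\mathcal V}\ell)(X)$ is the residual of $\ell(X)$ after conditioning on that family. For Gaussian measures we refer to Bogachev [1998].

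**Lemma 2.1.**

(i) *Let $\Omega\subset\mathbb R^d$ be open with compact complement. If $v\in\mathcal H$ is orthogonal to $C_c^\infty(\Omega)$, then $v$ is real analytic on $\Omega$.*

(ii) *If $M$ is multiplication by a real function $\chi\in C_c^\infty(\mathbb R^d)$, then $M-M^*$ is compact on $\mathcal H$.*

*Proof.* (i) The distribution $(1-\Delta)^\tau v$ is supported in the complement of $\Omega$. Up to a constant, $v$ is its convolution with the Matérn function, which is real analytic away from the origin.

(ii) Under the map $u\mapsto\langle\omega\rangle^\tau\hat u$, the operator $M-M^*$ has integral kernel proportional to

$$
\hat\chi(\omega-\omega')\left(\frac{\langle\omega\rangle^\tau}{\langle\omega'\rangle^\tau}-\frac{\langle\omega'\rangle^\tau}{\langle\omega\rangle^\tau}\right)=O\big(\langle\omega-\omega'\rangle^{-d-1}\langle\omega'\rangle^{-1}\big).
$$

The part with $|\omega'|\le R$ is Hilbert–Schmidt. The remainder has norm $O(1/R)$ by Young's inequality. ∎

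### 2.2 Conditioning on Convex Sets

Let $T$ be the closure of a nonempty bounded open subset of $\mathbb R^d$. Let $\mathcal K$ be the space of nonempty compact subsets of $T$, which is complete in the Hausdorff metric. Since $C_c^\infty\subset\mathcal H$, the law of $X$ has full support in $C(T)$. Hence (2) is defined for every $g\in C(T)$.

**Lemma 2.2.** *Fix $g\in C(T)$, $\varepsilon>0$ and an integrable random variable $\xi$. Then $\mathbb E[\xi\mid\|X-g\|_A\le\varepsilon]$ is continuous in $A\in\mathcal K$.*

*Proof.* Gaussian measures are log-concave, so $t\mapsto\mathbb P(\|X-g\|_A\le t)$ is positive and log-concave on $(0,\infty)$. It is therefore continuous, and $\mathbb P(\|X-g\|_A=\varepsilon)=0$. Since $\|X-g\|_A$ is continuous in $A$ for each path, dominated convergence applies. ∎

Conditioning a Gaussian vector on a convex set of positive probability does not increase the variance of any linear functional [Brascamp and Lieb, 1976]. Approximating $A$ by finite sets and using Lemma 2.2 gives

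$$
\operatorname{Var}\big(\ell(X)\ \big|\ \|X-g\|_A\le\varepsilon\big)\le\|\ell\|^2,\qquad \ell\in\mathcal H.\tag{3}
$$

## 3 Conditioning up to a Tolerance

### 3.1 What Always Converges

We first record the benchmark against which the main result should be read. Its second assertion is close to the small-ball limits of Shepp and Zeitouni [1992], and we include the proof only for completeness.

**Proposition 3.1.** *Let $T_0\in\mathcal K$ and $g\in C(T)$. As $\varepsilon\to0$, the finite-dimensional distributions of $X-m^{T_0}_\varepsilon$ under $\Pi^{T_0}_\varepsilon$ converge to those of $\mathcal N(0,k_0)$. If $g|_{T_0}\in\mathcal H(T_0)$, then also $m^{T_0}_\varepsilon(s)\to\mu_0(s)$ for each $s\in T$.*

*Proof.* Let $\hat X_s=\mathbb E[X_s\mid X|_{T_0}]$. The process $X-\hat X$ has law $\mathcal N(0,k_0)$ and is independent of the conditioning event. Given $\sigma>0$, write $\hat X_s=\sum_ic_iX_{t_i}+r(X)$, with finitely many $t_i\in T_0$ and $\|r\|\le\sigma$. By (3), the conditional standard deviation of $\hat X_s$ is at most $\varepsilon\sum|c_i|+\sigma$. This proves the first assertion.

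Now suppose $g|_{T_0}\in\mathcal H(T_0)$, so that $\mu_0\in\mathcal H$ is its extension of minimal norm. Let $\mathbb E_t$ denote expectation for $X$ conditioned on $\|X\|_{T_0}\le\varepsilon$ and tilted by $e^{-t\mu_0(X)}$. By the Cameron–Martin formula, this is the law of $X-t\mu_0$ given $\|X-t\mu_0\|_{T_0}\le\varepsilon$. Hence $m^{T_0}_\varepsilon(s)-\mu_0(s)=\mathbb E_1\hat X_s$.

Symmetry gives $\mathbb E_0r(X)=0$, and (3) gives

$$
\Big|\frac{d}{dt}\mathbb E_tr(X)\Big|=\big|\operatorname{Cov}_t\big(r(X),\mu_0(X)\big)\big|\le\sigma\|\mu_0\|.
$$

Therefore $|m^{T_0}_\varepsilon(s)-\mu_0(s)|\le\varepsilon\sum|c_i|+\sigma\|\mu_0\|$. ∎

### 3.2 Data Drawn from the Prior

From now on the data are $g=G$, an independent copy of $X$. Thus $m^A_\varepsilon$ is a random function determined by $G$.

**Theorem 3.2.** *Let $d\ge4$ and $\nu>1$, and let $S\subset T$ be a nonempty countable set. There is a dense $G_\delta$ set $\mathcal G\subset\mathcal K$ such that, for each $T_0\in\mathcal G$, the following statements hold almost surely.*

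(i) *For every function $\varphi:S\to\mathbb R$ there are tolerances $\varepsilon_j\to0$, depending on $G$ and $\varphi$, such that $m^{T_0}_{\varepsilon_j}(s)\to\varphi(s)$ for all $s\in S$.*

(ii) *The weak limit points, as $\varepsilon\to0$, of the marginals of $\Pi^{T_0}_\varepsilon$ on $\mathbb R^S$ are exactly the laws $\mathcal N(\varphi,k_0|_{S\times S})$ with $\varphi\in\mathbb R^S$.*

*Moreover, $\mathcal G$ contains a set consisting of a convergent sequence and its limit.*

In particular, $\{\Pi^{T_0}_\varepsilon\}_{0<\varepsilon<1}$ is almost surely not tight in $C(T)$. The theorem rests on a finite construction, which occupies Sections 4–6. For $\mathbf s=(s_1,\dots,s_p)$ we write $m^A_\varepsilon(\mathbf s)$ and $X_{\mathbf s}$ for the vectors of values.

**Proposition 3.3.** *Let $d\ge4$ and $\nu>1$. Let $F\subset T$ be finite, and let $s_1,\dots,s_p\in T\setminus F$ be distinct. Let $O\subset T$ be an open ball containing none of these points and no point of $F$. For every $a\in\mathbb R^p$ and $\gamma>0$, there are a finite set $A$ with $F\subset A\subset F\cup O$ and a finite set $I\subset(0,\gamma)$ such that*

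$$
\mathbb P\Big(\min_{\varepsilon\in I}|m^A_\varepsilon(\mathbf s)-a|<\gamma\Big)>1-\gamma.\tag{4}
$$

*Proof of Theorem 3.2.* Enumerate $S=\{s_1,s_2,\dots\}$. For finite $p\le|S|$, $a\in\mathbb Q^p$ and $j\ge1$, let $\mathcal U(p,a,j)$ be the set of $A\in\mathcal K$ satisfying (4) with $\gamma=2^{-j}$, for some finite $I\subset(0,\gamma)$. This set is open by Lemma 2.2 and Fatou's lemma. It is dense because finite subsets of $\operatorname{int}T\setminus S$ are dense in $\mathcal K$, and Proposition 3.3 applies with $O$ arbitrarily close to a point of $F$. Let $\mathcal G$ be the intersection of these countably many sets.

Take $T_0\in\mathcal G$. By the Borel–Cantelli lemma, almost surely every $a\in\mathbb Q^p$ is a limit point of $m^{T_0}_\varepsilon(s_1,\dots,s_p)$ as $\varepsilon\to0$, for every $p$. A diagonal argument gives (i).

By Proposition 3.1, the marginals converge weakly along a sequence $\varepsilon_j\to0$ exactly when the means converge pointwise on $S$. The limit then has covariance $k_0$. This gives (ii).

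Finally, list the open sets above as $\mathcal U_1,\mathcal U_2,\dots$. Start with $F_0=\{t_0\}$, where $t_0\in\operatorname{int}T\setminus S$, and with a small $r_1>0$. By Proposition 3.3, we can add finitely many points within distance $r_n$ of $t_0$ to $F_{n-1}$ and obtain $F_n\in\mathcal U_n$. Since $\mathcal U_n$ is open, the new points may be chosen outside $S$. Choose $r_{n+1}<r_n/2$ so small that the closed Hausdorff ball of radius $r_{n+1}$ about $F_n$ lies in $\mathcal U_n$. Then $\bigcup_nF_n$ is compact, can accumulate only at $t_0$, and belongs to every $\mathcal U_n$. ∎

## 4 Predictions with Independent Errors

Fix the data of Proposition 3.3, and place the origin at the center of $O$. We regard $\mathbb R^j$ as the span of the first $j$ coordinate vectors. Let $B\subset O$ be a closed ball of $\mathbb R^3$ centered at the origin, with relative interior $B^\circ$. Set

$$
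\mathcal V_0=\{u\in\mathcal H:u=0\text{ on }F\cup B\}.
$$

For a finite set $D\subset B^\circ$, define the predictor

$$
\xi_D=\mathbb E\big[X_{\mathbf s}\ \big|\ X|_{F\cup B},\ \partial_4X|_D\big].
$$

We shall find many sets $D$ whose predictors are widely scattered.

### 4.1 A Nondegenerate Trace

Let $q=\lceil\nu\rceil-1$, so that $1\le q<\nu\le q+1$. Let $\Sigma\subset B^\circ$ be a closed square in $\mathbb R^2$, and define

$$
\mathcal V_1=\{u\in\mathcal V_0:\partial_3^j\partial_4u=0\text{ on }\Sigma\text{ for }0\le j<q\},\qquad \Psi u=\partial_3^q\partial_4u|_\Sigma .
$$

The derivatives defining $\mathcal V_1$ have order less than $\nu$, so $\mathcal V_1$ is closed. Since $\tau-q-1>(d-2)/2$, the trace theorem shows that $\Psi:\mathcal H\to L^2(\Sigma)$ is bounded. Let $\mathcal E=\operatorname{span}\{k_{s_1},\dots,k_{s_p}\}$.

**Lemma 4.1.** *After at most $p$ points of $O\setminus B$ are added to $F$, the map $\Psi P_{\mathcal V_1}$ is injective on $\mathcal E$.*

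*Proof.* Suppose that $0\ne f\in\mathcal E$ and that $f_1=P_{\mathcal V_1}f$ satisfies $\Psi f_1=0$. The space $\mathcal V_1$ contains smooth bumps at each $s_i$, so $f_1\ne0$.

The space $\mathcal V_1$ also contains $x_3^qx_4\phi$ for every test function $\phi$ vanishing on $F$. Hence $\Psi\mathcal V_1$ is infinite-dimensional. Choose a nonzero $w\in\Psi\mathcal V_1$ orthogonal to $\Psi P_{\mathcal V_1}\mathcal E$. Then $r=P_{\mathcal V_1}\Psi^*w$ is nonzero.

The open set $\Omega=\mathbb R^d\setminus(F\cup B\cup\{s_1,\dots,s_p\})$ is connected and dense. Both $f_1$ and $r$ are orthogonal to $C_c^\infty(\Omega)$, so they are real analytic on $\Omega$ by Lemma 2.1. Consequently some $z\in O\cap\Omega$ has $f_1(z)r(z)\ne0$.

Put $e=P_{\mathcal V_1}k_z$. Since $\langle\Psi e,w\rangle=r(z)\ne0$, we have $\Psi e\notin\Psi P_{\mathcal V_1}\mathcal E$. Adding $z$ to $F$ replaces $P_{\mathcal V_1}f'$, for each $f'\in\mathcal E$, by

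$$
P_{\mathcal V_1}f'-\frac{(P_{\mathcal V_1}f')(z)}{\|e\|^2}\,e .
$$

The new null space in $\mathcal E$ therefore consists of those $f'$ in the old one with $(P_{\mathcal V_1}f')(z)=0$. It excludes $f$, so its dimension has dropped. Repeating this step proves the lemma. ∎

We keep the name $F$ for the enlarged set.

### 4.2 Loss of Compactness

We next place a lattice of observations just above $\Sigma$, at the critical density where it reveals part, but not all, of the trace $\Psi$. This is the scaling behind the "strange term" of Cioranescu and Murat [1997].

**Lemma 4.2.** *For small $h>0$ there are subspaces $\mathcal V^h\subset\mathcal V_1$, each obtained by requiring $\partial_4u$ to vanish at finitely many points of $B^\circ$, with the following property. If $f\in\mathcal H$ and $P_{\mathcal V^h}f$ converges in norm along a sequence $h\to0$, then $\Psi P_{\mathcal V_1}f=0$.*

*Proof.* Set $a_h=h^{-2(q+1-\nu)}$ if $\nu$ is not an integer, and $a_h=\log(1/h)$ if it is. Let $\delta=(\lambda/a_h)^{1/2}$, where the constant $\lambda$ will be chosen below. Then $\delta\to0$ and $\delta/h\to\infty$. Define

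$$
\mathcal V^h=\{u\in\mathcal V_1:\partial_4u(y+he_3)=0\text{ for all }y\in\Sigma\cap\delta\mathbb Z^2\},
$$

$$
\Theta_yu=\frac{q!}{h^q}\Big(\partial_4u(y+he_3)-\sum_{j<q}\frac{h^j}{j!}\partial_3^j\partial_4u(y)\Big),\qquad 
|u|_h^2=\delta^2\sum_{y\in\Sigma\cap\delta\mathbb Z^2}|\Theta_yu|^2 .
$$

For $u\in\mathcal V_1$, membership in $\mathcal V^h$ is equivalent to $|u|_h=0$. The constants $C$ below do not depend on $h$ or $\lambda$.

*An upper bound for the seminorm.* By Taylor's formula, the symbol of $\Theta_0$ is at most $C|\omega|^q\min(|\omega|,1/h)$ in modulus. The stationary field $(\Theta_yX)_{y\in\mathbb R^2}$ therefore has spectral density at most

$$
\Phi_h(\omega')=C\int_{\mathbb R^{d-2}}\langle\omega\rangle^{2q-2\tau}\min(\langle\omega\rangle,1/h)^2\,d\omega'',\qquad\omega=(\omega',\omega'').
$$

The function $\Phi_h$ is radially decreasing. Since $q<\nu$, we have $\Phi_h(0)\le C$. Polar coordinates in $\mathbb R^d$ give

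$$
\int\Phi_h\le C\int_1^\infty r^{2q-2\nu-1}\min(r,1/h)^2\,dr\le Ca_h .
$$

The Gram matrix of $(\Theta_y)_{y\in\delta\mathbb Z^2}$ is Toeplitz, so its norm is at most

$$
C\delta^{-2}\sup_{\omega'}\sum_{l\in\mathbb Z^2}\Phi_h(\omega'+2\pi l/\delta)\le C(\delta^{-2}+a_h).
$$

Thus $|u|_h^2\le C(1+\lambda)\|u\|^2$. For $u\in C_c^\infty$, convergence of Riemann sums gives $|u|_h\to\|\Psi u\|_{L^2}$. By density,

$$
|u|_h\to\|\Psi u\|_{L^2}\quad\text{for every }u\in\mathcal H.\tag{5}
$$

*An upper bound for the distance to $\mathcal V^h$.* On $\mathbb R^4$, let $\beta=x_3^qx_4\phi_h/q!$, where $\phi_h=1$ for $|x|\le2h$ and $\phi_h$ is supported in $|x|<\delta/2$. Then $\Theta_0\beta=1$. The translates $\beta(\cdot-y)$, $y\in\delta\mathbb Z^2$, have disjoint supports. We can choose $\phi_h$ so that

$$
\Big\|\sum_yc_y\beta(\cdot-y)\Big\|^2_{H^{\nu+2}(\mathbb R^4)}\le\frac C{a_h}\sum_yc_y^2 .\tag{6}
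$$

If $\nu$ is not an integer, take $\phi_h=\phi(\cdot/h)$ for a fixed cutoff $\phi$. For integers $j\ge0$, the squared $H^j$ norm of the sum is at most $Ch^{2q+6-2j}\sum c_y^2$. Interpolation to $j=\nu+2$ gives (6).

If $\nu=q+1$, take $\phi_h(x)=\phi(\log|x|/\log h)$, where $\phi$ is smooth, vanishes below $1/3$ and equals one above $2/3$. The derivatives of $\beta$ of order $q+3=\nu+2$ are supported in $h^{2/3}\le|x|\le h^{1/3}$, where they are bounded by $C|x|^{-2}/\log(1/h)$. Their squared $L^2$ norms are $O(1/\log(1/h))$, and that of $\beta$ is smaller. This again gives (6).

Let $f_1=P_{\mathcal V_1}f$, and form the sum in (6) with $c_y=\Theta_yf_1$ for $y\in\Sigma\cap\delta\mathbb Z^2$. Extend it to $\mathbb R^d$ by a bounded extension operator $H^{\nu+2}(\mathbb R^4)\to\mathcal H$. Then multiply by a fixed cutoff that equals one near $\Sigma$ and vanishes on $F$. For small $h$ the resulting function $b$ lies in $\mathcal V_1$, and $f_1-b\in\mathcal V^h$. Since $P_{\mathcal V^h}f=P_{\mathcal V^h}f_1$,

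$$
\|f_1-P_{\mathcal V^h}f\|^2\le\|b\|^2\le\frac C\lambda|f_1|_h^2 .\tag{7}
$$

*Conclusion.* Suppose that $P_{\mathcal V^h}f\to f_*$ in norm. We have $|P_{\mathcal V^h}f|_h=0$, and the seminorms are uniformly bounded, so (5) gives $\Psi f_*=0$. By (5) and (7),

$$
\|\Psi f_1\|^2=\|\Psi(f_1-f_*)\|^2\le\frac{C\|\Psi\|^2}\lambda\|\Psi f_1\|^2 .
$$

Choosing $\lambda>C\|\Psi\|^2$ forces $\Psi f_1=0$. ∎

**Proposition 4.3.** *For every $a\in\mathbb R^p$ and $\gamma>0$ there are finite sets $D_1,\dots,D_L\subset B^\circ$ such that*

$$
\mathbb P\Big(\min_{i\le L}|\xi_{D_i}-a|<\gamma\Big)>1-\gamma .
$$

*Proof.* By weak compactness, choose $h_n\to0$ such that

$$
P_{\mathcal V^{h_n}}k_{s_j}=f_j+e_j^n,\qquad j=1,\dots,p,
$$

where $e^n_j\to0$ weakly and the Gram matrix of $(e_j^n)_{j\le p}$ converges to some $\Gamma$. If $c^\top\Gamma c=0$, then $P_{\mathcal V^{h_n}}\sum c_jk_{s_j}$ converges in norm, and Lemmas 4.1 and 4.2 give $c=0$. Hence $\Gamma$ is positive definite.

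The predictor of $X_{\mathbf s}$ from the observations defining $\mathcal V^{h_n}$ is

$$
\xi^n=\xi-(e^n_j(X))_j,\qquad\text{where }\xi=(X_{s_j}-f_j(X))_j .
$$

Choose $n_1,\dots,n_L$ successively large. By weak convergence of the $e_j^n$, the law of $(\xi^{n_i})_{i\le L}$ can be made arbitrarily close to that of $(\xi-\eta_i)_{i\le L}$, where the $\eta_i$ are independent $\mathcal N(0,\Gamma)$ vectors, independent of $\xi$. Since $\Gamma$ is nondegenerate,

$$
\mathbb P\big(\min_{i\le L}|\xi-\eta_i-a|<\gamma\big)\to1\qquad\text{as }L\to\infty .
$$

The desired inequality therefore holds for suitable $\xi^{n_1},\dots,\xi^{n_L}$.

It remains to approximate each $\xi^n$ in $L^2$ by some $\xi_D$. First impose the conditions $\partial_3^j\partial_4u(y)=0$, $j<q$, at only finitely many points of a dense sequence in $\Sigma$. The corresponding projections converge strongly as more points are used.

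The finitely many derivative functionals that remain are linearly independent on $\mathcal V_0$, as one sees by testing with functions $x_4\phi$. Replace $\partial_3^j\partial_4u(y)$ by $j!$ times the divided difference of $\partial_4u$ at $y,y+te_3,\dots,y+jte_3$. These functionals converge in norm as $t\to0$, and so do the projections. The resulting observations are equivalent to finitely many values of $\partial_4X$ in $B^\circ$. ∎

## 5 Switching Observations On and Off

This section is finite-dimensional. Let $(\zeta,Y)$ be a centered Gaussian vector with $\zeta\in\mathbb R^p$. A star will denote an independent copy, which plays the role of the data. For a bounded continuous $\mathcal L\ge0$ with $\mathcal L(0)>0$, define

$$
M(\mathcal L)=\frac{\mathbb E[\zeta\,\mathcal L(Y-Y^*)\mid Y^*]}{\mathbb E[\mathcal L(Y-Y^*)\mid Y^*]}.\tag{8}
$$

Write $(\zeta,Y)$ and its copy as the square root of their covariance matrix applied to standard normal vectors. This shows that the denominator is positive. By dominated convergence, it also shows that the joint law of finitely many such ratios depends continuously on the covariance matrix.

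Now let $D=D_1\cup\dots\cup D_L$ be finite. Let $(\zeta,(\vartheta_t)_{t\in D})$ be centered Gaussian, with $\vartheta$ nondegenerate. For an integer $n$, let $J$ be the set of triples $(l,t,j)$ with $l\le L$, $t\in D_l$ and $j\le n$. Let $W_{ltj}$ be independent standard normal vectors in $\mathbb R^3$, independent of $(\zeta,\vartheta)$, and put

$$
Y=(W_{ltj},\vartheta_t)_{(l,t,j)\in J}.\tag{9}
$$

For $R>1$, set $\varepsilon_l=R^{-2l}$ and $\kappa=R^{-2L}/4$. On $\mathbb R\times\mathbb R^2\times\mathbb R$ define the polyhedral norms

$$
N_l(v,u,x)=\max\Big\{|v|+\frac{R\varepsilon_l}n|x|,\ (1-\kappa)|v|+\kappa\varepsilon_l|u|_\infty\Big\},
$$

and let

$$
\mathcal L_i(y)=\prod_{(l,t,j)\in J}\big(\varepsilon_i-N_l(y_{ltj})\big)_+ .
$$

The norms do not depend on $i$, so only the tolerance changes from one likelihood to the next. Nevertheless, $\mathcal L_i$ in effect observes $\vartheta$ on $D_i$ and nowhere else.

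**Lemma 5.1.** *For every $\gamma>0$, one can choose $R$ and $n$ so that*

$$
\mathbb P\Big(\big|M(\mathcal L_i)-\mathbb E[\zeta^*\mid\vartheta^*|_{D_i}]\big|<\gamma\ \text{ for all }i\le L\Big)>1-\gamma .
$$

*Proof.* Let $(V,U)$ be standard normal in $\mathbb R\times\mathbb R^2$. For $w=(v,u)$ and $x\ge0$, define

$$
Q_{il}(x,w)=\mathbb E\Big(\varepsilon_i-\max\big\{|V-v|+x,\ (1-\kappa)|V-v|+\kappa\varepsilon_l|U-u|_\infty\big\}\Big)_+ .
$$

This function is nonincreasing in $x$ and positive at $x=0$. Its right derivative there is $-\pi_{il}(w)$, where

$$
\pi_{il}(w)=\mathbb P\big(\varepsilon_l|U-u|_\infty\le|V-v|<\varepsilon_i\big).
$$

Put $b_{il}(w)=\pi_{il}(w)/Q_{il}(0,w)$ and $\lambda_{il}=R\varepsilon_l\,\mathbb E\,b_{il}(W^*)$, where $W^*$ is standard normal in $\mathbb R^3$.

*The sizes of the $\lambda_{il}$.* We claim that, with absolute constants $c$ and $C$,

$$
\lambda_{ii}\ge cR,\qquad\lambda_{il}\le C/R\quad(l\ne i).\tag{10}
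$$

Let $\varrho=\varepsilon_i/\varepsilon_l$. The choice of $\kappa$ gives $\varrho/(4\kappa)\ge\max(\varrho,1)$. Hence

$$
\begin{aligned}
\pi_{il}(w)&\le\mathbb P(|V-v|<\varepsilon_i)\ \mathbb P(|U-u|_\infty<\varrho),\\
Q_{il}(0,w)&\ge\tfrac12\varepsilon_i\,\mathbb P(|V-v|<\varepsilon_i/4)\ \mathbb P\big(|U-u|_\infty<\max(\varrho,1)\big).
\end{aligned}
$$

On a unit cube about $w$, the Gaussian density varies by a factor of at most $Ce^{C|w|}$. As $U$ is two-dimensional, it follows that

$$
b_{il}(w)\le Ce^{C|w|}\varepsilon_i^{-1}\min(1,\varrho^2).
$$

Thus $\lambda_{il}\le CR\min(\varrho,\varrho^{-1})$, which is at most $C/R$ when $l\ne i$.

For $l=i$ and $|w|\le1$, we have $Q_{ii}(0,w)\le C\varepsilon_i^2$ and

$$
\pi_{ii}(w)\ge\mathbb P(\varepsilon_i/2<|V-v|<\varepsilon_i)\,\mathbb P(|U-u|_\infty<1/2)\ge c\varepsilon_i .
$$

This gives $\lambda_{ii}\ge cR$ and proves (10).

*The limit $n\to\infty$.* Fix $R$. The integrand defining $Q_{il}$ is 1-Lipschitz in $x$, and it vanishes unless $(V,U)-w$ lies in a fixed bounded set. Comparing densities on that set gives

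$$
0\le1-\frac{Q_{il}(x,w)}{Q_{il}(0,w)}\le C_Re^{C_R|w|}x .
$$

By dominated convergence, for fixed $x\ge0$ and $r=1,2$,

$$
\mathbb E\Big[\Big(\frac{Q_{il}(R\varepsilon_lx/n,W^*)}{Q_{il}(0,W^*)}\Big)^r\Big]=1-\frac{r\lambda_{il}x}n+o(1/n).
$$

A product of $n$ independent copies of this ratio therefore converges to $e^{-\lambda_{il}x}$ in $L^2$.

In (8), integrate out all the $W_{ltj}$, and divide the numerator and denominator by $\prod_JQ_{il}(0,W^*_{ltj})$. The remaining weight is

$$
\prod_{(l,t,j)\in J}\frac{Q_{il}\big(R\varepsilon_l|\vartheta_t-\vartheta^*_t|/n,\ W^*_{ltj}\big)}{Q_{il}(0,W^*_{ltj})}.
$$

It lies in $[0,1]$, and it converges in probability to

$$
\mathcal L_i^R=\exp\Big(-\sum_l\lambda_{il}\sum_{t\in D_l}|\vartheta_t-\vartheta_t^*|\Big).
$$

The normalized numerator and denominator then converge in $L^1$. So $M(\mathcal L_i)$ converges in probability to $\mathbb E[\zeta\mathcal L_i^R\mid\vartheta^*]/\mathbb E[\mathcal L_i^R\mid\vartheta^*]$.

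*The limit $R\to\infty$.* In the last ratio, substitute $\vartheta_t=\vartheta^*_t+x_t/\lambda_{ii}$ for $t\in D_i$. By (10) and dominated convergence, the ratio tends to the conditional mean of $\zeta$ given $\vartheta|_{D_i}=\vartheta^*|_{D_i}$. This is $\mathbb E[\zeta^*\mid\vartheta^*|_{D_i}]$. Choosing first $R$ and then $n$ completes the proof. ∎

## 6 Realization by Clusters of Points

### 6.1 Independent Gradients

Lemma 5.1 requires independent vectors $W_{ltj}$. We obtain them from the tangential gradient $\nabla'=(\partial_1,\partial_2,\partial_3)$ by observing $X$ at many points of $B$.

Fix a finite set of sites $Z\subset B^\circ$. Let $Z\subset Z_1\subset Z_2\subset\cdots$ be finite subsets of $B$ whose union is dense in $B$. Write

$$
\bar X^N=\mathbb E[X\mid X|_{F\cup Z_N}],\qquad\tilde X^N=X-\bar X^N .
$$

For $z\in Z$, the covariance matrix $C_{z,N}$ of $\nabla'\tilde X^N(z)$ is invertible, because $C_c^\infty\subset\mathcal H$. Put $W_z^N=C_{z,N}^{-1/2}\nabla'\tilde X^N(z)$.

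**Lemma 6.1.** *As $N\to\infty$, the covariance matrix of $(W_z^N)_{z\in Z}$ tends to the identity. Its covariance with $\ell(X)$ tends to zero for every $\ell\in\mathcal H$.*

*Proof.* The spaces $\mathcal V_{(N)}=\{u:u=0\text{ on }F\cup Z_N\}$ decrease to $\mathcal V_0$. Each coordinate of $W^N_z$ corresponds to a unit vector $e_N=P_{\mathcal V_{(N)}}\ell_N$, where $\ell_N$ is a tangential derivative at $z$. Since $\ell_N$ vanishes on $\mathcal V_0$, we have $e_N\in\mathcal V_{(N)}\ominus\mathcal V_0$. Hence $e_N\to0$ weakly, which proves the second assertion.

Let $e_N'=P_{\mathcal V_{(N)}}\ell_N'$ be such a vector at another site $z'$. Let $M$ be multiplication by a cutoff equal to one near $z$ and to zero near $z'$. This operator preserves $\mathcal V_{(N)}$, so

$$
\langle e_N,Me_N'\rangle=\ell_N(Me_N')=\ell_N(e_N')=\langle e_N,e_N'\rangle,\qquad
\langle Me_N,e_N'\rangle=\ell_N'(Me_N)=0 .
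$$

Thus $\langle e_N,e_N'\rangle=\langle e_N,(M-M^*)e_N'\rangle$. This tends to zero by Lemma 2.1(ii) and weak convergence. ∎

### 6.2 Small Clusters

Fix $N$ and omit it from the superscripts. Let $\bar G$ and $\tilde G$ be defined from $G$ in the same way as $\bar X$ and $\tilde X$. For each $z\in Z$, let $K_z=-K_z$ be a finite subset of $\mathbb R^4$ containing the origin. Define

$$
A_\rho=F\cup Z_N\cup\bigcup_{z\in Z}(z+\rho K_z).
$$

**Lemma 6.2.** *For each $\varepsilon>0$, almost surely,*

$$
\lim_{\rho\to0}m^{A_\rho}_{\rho\varepsilon}(\mathbf s)=\bar G_{\mathbf s}+\frac{\mathbb E[\tilde X_{\mathbf s}\mathcal L\mid G]}{\mathbb E[\mathcal L\mid G]},\qquad
\mathcal L=\prod_{z\in Z}\Big(\varepsilon-\max_{y\in K_z}\big|\nabla(\tilde X-\tilde G)(z)\cdot y\big|\Big)_+ .
$$

*Proof.* Write $\bar X=\sum_{t\in F\cup Z_N}X_tc_t$, where the $c_t\in\mathcal H$ are the cardinal functions of kernel interpolation. The vector $(X_t)$ has a continuous positive density and is independent of $\tilde X$.

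Substitute $X_t=G_t+\rho w_t$. The constraints on $F\cup Z_N$ become $|w_t|\le\varepsilon$. On this cube the density converges uniformly to a positive constant, and $\bar X_{\mathbf s}\to\bar G_{\mathbf s}$ uniformly. The function $\tilde X-\tilde G$ is $C^1$ and vanishes at each site, so

$$
\rho^{-1}(X-G)(z+\rho y)\to w_z+\nabla(\tilde X-\tilde G)(z)\cdot y .
$$

Since $K_z$ is symmetric, the limiting constraint at $z$ is

$$
|w_z|+\max_{y\in K_z}|\nabla(\tilde X-\tilde G)(z)\cdot y|\le\varepsilon .
$$

For each $\tilde X$, the indicator of the constraints converges for Lebesgue-almost every $w$. Integrating its limit over $w$ gives a constant multiple of $\mathcal L$. As in (8), $\mathbb E[\mathcal L\mid G]>0$ almost surely, and dominated convergence proves the claim. ∎

### 6.3 Proof of Proposition 3.3

Enlarge $F$ as in Lemma 4.1. Choose $D_1,\dots,D_L$ by Proposition 4.3, with $\gamma/2$ in place of $\gamma$, and let $D$ be their union. Define

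$$
\alpha=\mathbb E[X_{\mathbf s}\mid X|_{F\cup B}],\qquad\zeta=X_{\mathbf s}-\alpha,\qquad
\vartheta_t=\partial_4X(t)-\mathbb E[\partial_4X(t)\mid X|_{F\cup B}].
$$

Then $\alpha$ is independent of $(\zeta,\vartheta)$. The vector $(\vartheta_t)_{t\in D}$ is nondegenerate, as one sees by testing with functions $x_4\phi\in\mathcal V_0$. Moreover,

$$
\xi_{D_i}=\alpha+\mathbb E[\zeta\mid\vartheta|_{D_i}].
$$

Apply Lemma 5.1 with $\gamma/2$. We obtain $R$ and $n$ such that, with $Y$ as in (9) and the $W_{ltj}$ independent of $X$,

$$
\mathbb P\Big(\min_{i\le L}|\alpha^*+M(\mathcal L_i)-a|<\gamma\Big)>1-\gamma .\tag{11}
$$

The likelihoods $\mathcal L_i$ are now fixed. By the continuity noted after (8), inequality (11) persists under small changes in the covariance of $(\alpha,\zeta,Y)$ that keep $\alpha$ independent of $(\zeta,Y)$.

Choose distinct sites $z_{ltj}\in B^\circ$, one for each $(l,t,j)\in J$, with $z_{ltj}$ close to $t$. Let $Z$ be the set of these sites, and consider

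$$
\alpha^N=\bar X^N_{\mathbf s},\qquad\zeta^N=\tilde X^N_{\mathbf s},\qquad
Y^N=\big(W^N_{z_{ltj}},\ \partial_4\tilde X^N(z_{ltj})\big)_{(l,t,j)\in J}.
$$

Here $\alpha^N$ is independent of $(\zeta^N,Y^N)$. As $N\to\infty$, the variables $\alpha^N$, $\zeta^N$ and $\partial_4\tilde X^N(z)$ converge in $L^2$ to $\alpha$, $\zeta$ and $\vartheta_z$. By Lemma 6.1, the vectors $W^N_z$ become independent of these variables and of one another. Also $\vartheta_z\to\vartheta_t$ in $L^2$ as $z\to t$.

Choosing first the sites and then $N$, we therefore obtain (11) for $(\alpha^N,\zeta^N,Y^N)$. The starred variables are the same functionals of $G$.

Each $N_l$ is the maximum of the absolute values of finitely many linear forms. For $z=z_{ltj}$ we can thus choose a finite symmetric set $K_z\subset\mathbb R^4$, containing the origin, such that

$$
\max_{y\in K_z}|\nabla u(z)\cdot y|=N_l\big(C_{z,N}^{-1/2}\nabla'u(z),\ \partial_4u(z)\big)\qquad\text{for all }u\in C^1 .
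$$

With this choice, Lemma 6.2 states that, almost surely and for each $i$,

$$
m^{A_\rho}_{\rho\varepsilon_i}(\mathbf s)\to(\alpha^N)^*+M(\mathcal L_i)\qquad\text{as }\rho\to0,
$$

where $M$ is formed from $(\zeta^N,Y^N)$. By Fatou's lemma, (4) holds for small $\rho$ with $A=A_\rho$ and $I=\{\rho\varepsilon_1,\dots,\rho\varepsilon_L\}$. For small $\rho$ we also have $I\subset(0,\gamma)$, and every point added to the original set $F$ lies in $O$. ∎

## 7 Conclusions and Future Directions

For data in $\mathcal H(T_0)$, the process of Nicholson et al. [2022] is the limit both of finite designs and, in finite-dimensional distributions, of shrinking tolerance bands. Only the first description extends in general to almost all data from the prior. For every Matérn kernel with $\nu>1$ and $d\ge4$, and a typical compact observation set, the tolerance bands almost surely produce every possible mean on a prescribed countable set. The covariance in (1) is then the only part of the conditional law on that set that their limit points have in common.

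The result has limits. The sets we construct are disconnected, and we make no claim about smooth boundaries or other connected sets. The bad tolerances depend on the data, and the proof gives no useful bound on their size. We also leave open the cases $d\le3$ and $\nu\le1$. Differentiability is needed in Lemma 6.2. Four dimensions are used in Lemma 5.1: one for the observed derivative, one for $v$ and two for $u$. With a single direction for $u$, the factor $\varrho^2$ in its proof becomes $\varrho$, and the estimate no longer switches an observation off at smaller tolerances. It would be interesting to know whether four is the true threshold.
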